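\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Was}{\mathcal{W}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Posterior Consistency in\\[2mm]
Symmetric Unimodal Deconvolution}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

We revisit the Bayesian deconvolution model of Su, Bhattacharya, Zhang,
Chatterjee and Carroll, in which the latent density is a mixture of symmetric
uniforms whose half-widths follow a Dirichlet process mixture of Gamma
distributions. We give a short, self-contained proof of their consistency
theorems: almost surely, the posterior is consistent for the observed density
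in Hellinger distance and for the latent density in Wasserstein distance, for
Normal or Laplace errors. The proof needs no entropy bound, approximation rate
or inversion inequality. Unimodality turns weak consistency into $L_1$
consistency, and the full conditional distribution of a single latent variable
controls the posterior tails. Our hypotheses are weaker than the original ones.
The argument also yields $L_1$ consistency for the latent density, which the
original article left open.

\medskip\noindent
\underline{\bf Some Key Words}: Deconvolution; P\'olya urn; Posterior
consistency; Unimodality; Wasserstein distance

\medskip\noindent
\underline{\bf Short title}: Consistency in Unimodal Deconvolution

\section{Introduction}\label{sec:intro}

Estimated effect sizes in genomic studies can be modeled as $W=X+U$, where $U$
is an error with known distribution and the true effect $X$ has a symmetric
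unimodal density $f_0$. Such a density is a mixture of symmetric uniforms.
Brunner and Lo (1989) put a Dirichlet process prior on the mixing distribution.
For the deconvolution problem, Su et al.\ (2020) used instead a Dirichlet
process mixture of Gamma distributions. Their Theorem 1 is Hellinger consistency
for the density $p_0$ of $W$. Their main result, Theorem 2, is consistency for
$f_0$ in the Wasserstein distance of order two.

Their proof, the only one we know for this model, goes through a rate of
contraction. It verifies the entropy and prior mass conditions of Ghosal et al.\
(2000), using the theory of Gamma mixtures of Bochkina and Rousseau (2017). It
then transfers the rate from $p_0$ to $f_0$ by a Fourier inversion inequality.
The rate is needed because moments on the sieve grow with the sample size.
Inversion inequalities are the usual tool in Bayesian deconvolution; see Nguyen
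(2013), Gao and van der Vaart (2016), Rousseau and Scricciolo (2023) and
Bariletto et al.\ (2026).

Another line of work starts from the weak consistency theorem of Schwartz (1965)
and strengthens the topology afterwards. Weak convergence implies $L_1$
convergence when the densities cannot oscillate. For unimodal densities this is
classical (Ibragimov, 1956), and the role of oscillation in posterior
consistency is developed by Walker et al.\ (2005) and Bariletto and Walker
(2026). For Wasserstein distances, Chae et al.\ (2021) show that what remains is
to bound a posterior moment. They obtain such a bound for Dirichlet mixtures of
Normals, using the prior in the far tail and, once again, a rate of contraction
in the moderate tail.

In this article we follow the second line and bound the moment without any rate.
The new ingredient is Lemma \ref{lem:urn}, an elementary inequality that holds
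for every data set. It says that the posterior assigns few observations to a
region of the parameter space if another region explains most observations
better by a fixed factor. Its closest precedent is Section 8 of Ghosal and van
der Vaart (2007), where conjugacy and the conditional law of one latent variable
bound posterior tail mass for a compactly supported truth. We use the same two
tools to derive a recursion for the posterior law of a count. Miller and
Harrison (2014) make a comparison in a similar spirit for the number of
clusters.

Section \ref{sec:model} fixes the model. Section \ref{sec:theory} deduces the
two theorems from four lemmas and checks that they contain those of Su et al.
Section \ref{sec:discuss} compares the two proofs. The Appendix proves the four
lemmas in full.

\section{Model Specification}\label{sec:model}

Let $\psi$ be the density of $U$, with its known scale absorbed, and let
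$u_\theta$ be the uniform density on $[-\theta,\theta]$. The observations
$W_1,W_2,\ldots$ are independent with density
\[
p_0=\psi*f_0,\qquad f_0=\int u_\theta\,dG_0(\theta),
\]
where $G_0$ is a probability distribution on $(0,\infty)$.

Under the prior $\Pi$, a shape $z\sim\Pi_z$ and a distribution
$G\sim\mathrm{DP}(m,D)$ are independent. Here $m>0$ is the concentration
parameter and $D$ is the base probability measure on $(0,\infty)$. Given
$(z,G)$, independently over $i$,
\[
\mu_i\sim G,\quad \theta_i\mid\mu_i\sim\mathrm{Ga}(z,z/\mu_i),\quad
X_i\mid\theta_i\sim u_{\theta_i},\quad W_i=X_i+U_i,
\]
where the Gamma parameters are shape and rate. If $V_z\sim\mathrm{Ga}(z,z)$,
then $\mu V_z\sim\mathrm{Ga}(z,z/\mu)$. The model densities of $X$ and $W$ are
therefore
\[
f=\int E(u_{\mu V_z})\,dG(\mu),\qquad
p=\psi*f=\int K_{z,\mu}\,dG(\mu),\qquad K_{z,\mu}=E(\psi*u_{\mu V_z}).
\]
Every such $f$ is symmetric and nonincreasing on $(0,\infty)$. The identity
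$(\psi*u_\theta)(w)=\pr(|w-U|\le\theta)/(2\theta)$ gives, with
$c_0=\pr(|U|\le1)/2$,
\begin{equation}\label{eq:kernel}
\psi*u_\theta\le\min(\|\psi\|_\infty,1/\theta),\qquad
(\psi*u_\theta)(w)\ge c_0/\theta\quad\text{if }\theta\ge|w|+1 .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Notation and Background}

We write $\Pi_n$ and $E_n$ for posterior probability and expectation given
$W_1,\ldots,W_n$, applied also to the latent variables. Expectation under the
truth is $P_0$, and ``almost surely'' refers to the true law of the data. The
constants in $\lesssim$ depend neither on $n$ nor on the data. The Hellinger
distance is given by $h^2(p,p_0)=\int(p^{1/2}-p_0^{1/2})^2$. The Wasserstein
distance of order $k\ge1$ is given by $\Was_k^k(f,f_0)=\inf E|Y-Y_0|^k$, the
infimum being over couplings of $Y\sim f$ and $Y_0\sim f_0$.

Besides textbook probability, we use only the definition of the Dirichlet
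process and the following two properties (Ferguson, 1973; Blackwell and
MacQueen, 1973). If $\mu_1,\ldots,\mu_n$ is a sample from
$G\sim\mathrm{DP}(m,D)$, then
\begin{equation}\label{eq:dp}
E(G\mid\mu_1,\ldots,\mu_n)=\frac{mD+\sum_l\delta_{\mu_l}}{m+n},\qquad
\mu_i\mid(\mu_l)_{l\ne i}\sim\frac{mD+\sum_{l\ne i}\delta_{\mu_l}}{m+n-1}.
\end{equation}

\subsection{Posterior Consistency in $L_1$ for Both Densities}

\begin{condition}\label{c:error}
The density $\psi$ is bounded, symmetric and unimodal. It has moments of all
orders, and its characteristic function has no zeros.
\end{condition}

\begin{condition}\label{c:truth}
For some $r\ge1$, $\int\theta^r\,dG_0(\theta)<\infty$.
\end{condition}

\begin{condition}\label{c:prior}
Every nonempty open subinterval of $(0,\infty)$ has positive $D$-measure. The
support of $\Pi_z$ is an unbounded subset of $[1,\infty)$.
\end{condition}

These three conditions are in force from now on. Condition \ref{c:error} gives
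$c_0>0$ in \eqref{eq:kernel}, so $0<K_{z,\mu}\le\|\psi\|_\infty$ and the
posterior is defined for every data set. Since $|W|\le\theta+|U|$, we also have
$P_0|W|^r<\infty$.

The first lemma is the Kullback--Leibler property. As in Wu and Ghosal (2008),
who treat uniform kernels without measurement error, the proof discretizes the
mixing distribution. On a geometric grid this gives a pointwise lower bound for
$p$, so no smoothness is needed.

\begin{lemma}\label{lem:kl}
For every $\epsilon>0$, $\Pi\{P_0\log(p_0/p)<\epsilon\}>0$.
\end{lemma}

The second is the standard consequence of that property (Schwartz, 1965; Barron,
1988).

\begin{lemma}\label{lem:schwartz}
Let $R_n\ge0$ be a measurable function of $(z,G,W_1,\ldots,W_n)$. Suppose that
its expectation under the Bayesian model, in which $(z,G)\sim\Pi$ and the $W_i$
are drawn from $p$, is $O(e^{-cn})$ for some $c>0$. Then $E_nR_n\to0$ almost
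surely.
\end{lemma}

\begin{thm}\label{thm:l1}
Under Conditions \ref{c:error}--\ref{c:prior}, $E_n\|f-f_0\|_1\to0$ almost
surely. In particular, for every $\epsilon>0$,
$\Pi_n\{h(p,p_0)>\epsilon\}\to0$ almost surely.
\end{thm}

\begin{proof}
Let $\varphi$ be bounded and continuous, and let $\delta>0$. By Hoeffding's
inequality, Lemma \ref{lem:schwartz} applies to the indicator of
$|n^{-1}\sum_i\varphi(W_i)-\int\varphi p|>\delta$. Together with the strong law,
this gives $\Pi_n\{|\int\varphi(p-p_0)|>2\delta\}\to0$ almost surely. Hence each
weak neighborhood of $p_0$ has posterior probability tending to one almost
surely.

Now let $f_j$ be symmetric unimodal densities such that $\psi*f_j\to p_0$
weakly. Divide the characteristic functions by that of $\psi$. L\'evy's
continuity theorem shows that the distribution functions $F_j$ of $f_j$ converge
pointwise to the distribution function of $f_0$. For $0<\eta<x$, monotonicity
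gives
\[
\{F_j(x+\eta)-F_j(x)\}/\eta\le f_j(x)\le\{F_j(x)-F_j(x-\eta)\}/\eta .
\]
Letting $j\to\infty$ and then $\eta\to0$, we get $f_j(x)\to f_0(x)$ at every
continuity point $x>0$ of $f_0$. By symmetry and Scheff\'e's lemma,
$\|f_j-f_0\|_1\to0$.

The weak topology is metrizable. So for each $\epsilon>0$ there is a weak
neighborhood of $p_0$ in which every model density $p=\psi*f$ has
$\|f-f_0\|_1\le\epsilon$. Both claims follow, because
$h^2(p,p_0)\le\|p-p_0\|_1\le\|f-f_0\|_1\le2$.
\end{proof}

\subsection{Posterior Consistency in Wasserstein Distance}

To pass from $L_1$ to $\Was_k$, we must exclude small amounts of mass very far
from the origin. The next lemma is the tool for this.

\begin{lemma}\label{lem:urn}
Fix the data. Let $A,B\subset(0,\infty)$ be disjoint Borel sets with
$\beta=\min\{1,mD(B)\}>0$. Suppose that all but at most $N$ of the indices
$i\le n$ satisfy
\begin{equation}\label{eq:better}
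K_{z,\mu}(W_i)\le K_{z,\nu}(W_i)/8\qquad
\text{for all }z\ge1,\ \mu\in A,\ \nu\in B .
\end{equation}
Then
\[
E_nG(A)\le\{2N+\log_2(1/\beta)+2m+4\}/n .
\]
\end{lemma}

We will take $A=(t,\infty)$ and $B=[2t^\kappa,3t^\kappa]$ with $\kappa<1$. A
very wide uniform density is very low, so for large $t$ only observations with
$|W_i|>t^\kappa$ can violate \eqref{eq:better}. This bounds the posterior tail
of $G$ by the empirical tail of the data, plus a term that depends on $D$.

\begin{condition}\label{c:tail}
The measure $D$ has a density $d$, and there are $0<a_1'\le a_1$ such that
$\exp(-x^{a_1})\lesssim d(x)\lesssim\exp(-x^{a_1'})$ for large $x$.
\end{condition}

\begin{lemma}\label{lem:moment}
Assume Condition \ref{c:tail}, and let $1\le s<r$ satisfy $a_1'>s(1+a_1/r)$.
Then $\limsup_nE_n\int|x|^sf(x)\,dx<\infty$ almost surely.
\end{lemma}

\begin{thm}\label{thm:was}
Assume Conditions \ref{c:error}--\ref{c:tail}, and let $1\le k<r$ satisfy
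\begin{equation}\label{eq:range}
a_1'>k(1+a_1/r).
\end{equation}
Then $E_n\Was_k^k(f,f_0)\to0$ almost surely. In particular, for every
$\epsilon>0$, $\Pi_n\{\Was_k(f,f_0)>\epsilon\}\to0$ almost surely.
\end{thm}

\begin{proof}
Couple $f$ and $f_0$ by leaving the common mass $\min(f,f_0)$ in place and
matching the rest arbitrarily. Since $|x-y|^k\le2^{k-1}(|x|^k+|y|^k)$, this gives
the familiar bound $\Was_k^k(f,f_0)\le2^{k-1}\int|x|^k|f-f_0|$ (Villani, 2009,
Theorem 6.15). Choose $s>k$ so close to $k$ that Lemma \ref{lem:moment} applies.
H\"older's inequality for the measure $|f-f_0|\,dx\,d\Pi_n$ yields
\[
E_n\Was_k^k(f,f_0)\le2^{k-1}\big(E_n\|f-f_0\|_1\big)^{1-k/s}
\Big\{E_n\int|x|^s(f+f_0)\,dx\Big\}^{k/s}.
\]
Almost surely, the first expectation on the right tends to zero by Theorem
\ref{thm:l1}, and the second is eventually bounded by Lemma \ref{lem:moment} and
Condition \ref{c:truth}. Markov's inequality gives the last claim.
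\end{proof}

\begin{remark}
Remark 2 of Su et al.\ (2020) describes an obstacle to obtaining $L_1$
consistency for $f$ from their inversion inequality. In the present argument
$L_1$ consistency comes first, and it needs fewer assumptions than Wasserstein
consistency.
\end{remark}

\subsection{The Original Theorems for Normal and Laplace Errors}

We check that the hypotheses of Su et al.\ (2020) imply ours. The Normal and
Laplace characteristic functions are $\exp(-\sigma^2t^2/2)$ and
$(1+\sigma^2t^2)^{-1}$, so both errors satisfy Condition \ref{c:error}. Their
Condition 3 on the prior contains our Conditions \ref{c:prior} and \ref{c:tail},
with the same $a_1$ and $a_1'$. Their tail assumptions on the truth are
\begin{align*}
\textstyle\int_x^\infty\theta^4\,dG_0(\theta)&\lesssim(1+x)^{2-\rho_1},
 &&\rho_1>2\quad\text{(Normal error)},\\
\textstyle\int_x^\infty\theta^2\,dG_0(\theta)&\lesssim(1+x)^{-\rho_1},
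 &&\rho_1>0\quad\text{(Laplace error)}.
\end{align*}
Either one gives $G_0(x,\infty)\lesssim x^{-\rho_1-2}$, and hence Condition
\ref{c:truth} for every $1\le r<\rho_1+2$. Thus Theorem \ref{thm:l1} contains
their Theorem 1 for both errors.

Their Theorem 2 assumes in addition that $\rho_1$ and $a_1'$ are large enough.
The proof of their Lemma A.4, which serves both errors, makes this requirement
explicit as
\[
a_1'>\frac{s}{s-2}\Big(\frac52+\frac{5a_1}{\rho_1}\Big),\qquad\text{where }s>2 .
\]
Taking $k=2$ and $r$ close to $\rho_1+2$ in \eqref{eq:range}, we need only the
weaker inequality
\[
a_1'>2+\frac{2a_1}{\rho_1+2}.
\]
Thus Theorem \ref{thm:was} contains their Theorem 2 for both errors, with the
same almost sure convergence.

\section{Discussion}\label{sec:discuss}

Lemma \ref{lem:urn} gives a posterior moment bound that does not grow with $n$,
and so no rate of contraction is needed to offset it. This removes the sieve,
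its entropy, the quantitative Gamma approximation and the inversion inequality.
It also lets one argument serve both error distributions.

Several hypotheses of Su et al.\ are no longer needed. These are their
Condition 1 on the regularity of the density of $G_0$, their bounds on $d$ near
zero, and all their quantitative bounds on $\Pi_z$. On the other hand, their
proof produces explicit rates along the way, although their theorems state only
consistency. The present proof gives no rate.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026).
Convergence rates for latent mixing measures in infinite homoscedastic
location-scale mixture models. arXiv:2605.06845.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite
Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389.

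Barron, A. R. (1988). The exponential convergence of posterior probabilities
with implications for Bayes estimators of density functions. Technical report,
University of Illinois.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn
schemes. \emph{Annals of Statistics}, 1, 353--355.

Bochkina, N. and Rousseau, J. (2017). Adaptive density estimation based on a
mixture of Gammas. \emph{Electronic Journal of Statistics}, 11, 916--962.

Brunner, L. J. and Lo, A. Y. (1989). Bayes methods for a symmetric unimodal
density and its mode. \emph{Annals of Statistics}, 17, 1550--1566.

Chae, M., De Blasi, P. and Walker, S. G. (2021). Posterior asymptotics in
Wasserstein metrics on the real line. \emph{Electronic Journal of Statistics},
15. arXiv:2003.05599.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems.
\emph{Annals of Statistics}, 1, 209--230.

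Gao, F. and van der Vaart, A. (2016). Posterior contraction rates for
deconvolution of Dirichlet-Laplace mixtures. \emph{Electronic Journal of
Statistics}, 10, 608--627.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of
posterior distributions. \emph{Annals of Statistics}, 28, 500--531.

Ghosal, S. and van der Vaart, A. (2007). Posterior convergence rates of
Dirichlet mixtures at smooth densities. \emph{Annals of Statistics}, 35,
697--723.

Ibragimov, I. A. (1956). On the composition of unimodal distributions.
\emph{Theory of Probability and Its Applications}, 1, 255--260.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman--Yor process
mixtures for the number of components. \emph{Journal of Machine Learning
Research}, 15, 3333--3370.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite
mixture models. \emph{Annals of Statistics}, 41, 370--400.

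Rousseau, J. and Scricciolo, C. (2023). Wasserstein convergence in Bayesian and
frequentist deconvolution models. arXiv:2309.15300.

Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4, 10--26.

Su, Y., Bhattacharya, A., Zhang, Y., Chatterjee, N. and Carroll, R. J. (2020).
Nonparametric Bayesian deconvolution of a symmetric unimodal density.
arXiv:2002.07255.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Walker, S. G., Lijoi, A. and Pr\"unster, I. (2005). Data tracking and the
understanding of Bayesian consistency. \emph{Biometrika}, 92, 765--778.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors
in Bayesian density estimation. \emph{Electronic Journal of Statistics}, 2,
298--331.
\par\endgroup

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
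\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Proof of Lemma \ref{lem:kl}}

Fix $q>1$ with $6\log q<\epsilon$, and put $I_j=[q^j,q^{j+1})$ for
$j\in\mathbb Z$. The variable $V_z$ has mean $1$ and variance $1/z$. So there is
a compact set $Z\subset[1,\infty)$ with $\Pi_z(Z)>0$ on which
$\pr(1/q\le V_z\le q)\ge1/q$. If $\theta\in I_j$, $\mu\in I_{j+2}$ and
$1/q\le v\le q$, then $\theta\le\mu v\le q^4\theta$, and hence
$u_{\mu v}\ge q^{-4}u_\theta$. Therefore
\begin{equation}\label{eq:dominate}
K_{z,\mu}\ge q^{-5}\,\psi*u_\theta\qquad(z\in Z,\ \theta\in I_j,\ \mu\in I_{j+2}).
\end{equation}
Consider the event
\[
H_J=\{z\in Z,\ \text{and }G(I_{j+2})\ge G_0(I_j)/q\text{ for all }|j|\le J\}.
\]
It has positive prior probability, because these masses and the remaining mass
form a Dirichlet vector with positive parameters, and the lower bounds sum to
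less than one. On $H_J$, \eqref{eq:dominate} gives $p\ge q^{-6}p_J$, where
\[
p_J=\sum_{|j|\le J}\int_{I_j}\psi*u_\theta\,dG_0(\theta)\ \uparrow\ p_0
\qquad(J\to\infty).
\]

We also need a crude lower bound that is free of $J$. Fix one $j$ with
$G_0(I_j)>0$. Uniformly in $z\in Z$ and $\mu\in I_{j+2}$, the
$\mathrm{Ga}(z,z/\mu)$ density is at least $e^{-C'\theta}$ for $\theta\ge1$ and
some constant $C'$. Integrate the lower bound in \eqref{eq:kernel} against this
density over $|w|+1\le\theta\le|w|+2$, and then over $\mu\in I_{j+2}$. This shows
that $p(w)\ge\ell(w)=e^{-C(1+|w|)}$ on $H_J$, with $C$ independent of $J\ge|j|$.
Thus, on $H_J$,
\[
P_0\log(p_0/p)\le P_0\log\frac{p_0}{\max(q^{-6}p_J,\ell)} .
\]
The integrand on the right is at most $\log\|\psi\|_\infty+C(1+|w|)$, which is
$P_0$-integrable. As $J\to\infty$ it decreases to a limit no larger than
$6\log q$. By monotone convergence, the right side is less than $\epsilon$ for
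some $J$. \qed

\subsection{Proof of Lemma \ref{lem:schwartz}}

With $L_n=\prod_{i\le n}p(W_i)/p_0(W_i)$, Bayes' formula reads
\[
E_nR_n=\frac{e^{cn/2}\int R_nL_n\,d\Pi}{e^{cn/2}\int L_n\,d\Pi}.
\]
By Fubini's theorem, the numerator has $P_0$-expectation $O(e^{-cn/2})$. This is
summable, so the numerator tends to zero almost surely. For each $(z,G)$ with
$P_0\log(p_0/p)<c/2$, the strong law gives $e^{cn/2}L_n\to\infty$ almost surely.
These parameters have positive prior mass by Lemma \ref{lem:kl}. By Fubini's
theorem and Fatou's lemma, the denominator tends to infinity almost surely. \qed

\subsection{Proof of Lemma \ref{lem:urn}}

Let $n_A$ and $n_B$ count the $\mu_l$ in $A$ and in $B$, and let $n_A^{-i}$ and
$n_B^{-i}$ be the counts with $\mu_i$ omitted. Define
\[
\omega=\frac{\beta+n_B}{1+n_B},\qquad v_j=E_n\{\omega\,I(n_A=j)\}\quad(j\ge0).
\]
Then $\beta\le\omega\le1$, and $\omega\ge1/2$ when $n_B\ge1$. We show that $v_j$
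eventually decreases geometrically.

By \eqref{eq:dp} and Bayes' formula, the law of $\mu_i$ given the data, $z$ and
$(\mu_l)_{l\ne i}$ is proportional to
$K_{z,\mu}(W_i)\,(mD+\sum_{l\ne i}\delta_{\mu_l})(d\mu)$. If $i$ satisfies
\eqref{eq:better}, the masses $\pi_A$ and $\pi_B$ that this law gives to $A$ and
$B$ therefore obey
\[
(\beta+n_B^{-i})\,\pi_A\le(m+n_A^{-i})\,\pi_B/8 .
\]
Multiply by $I(n_A^{-i}=j)/(1+n_B^{-i})$ and take posterior expectations. The
pair $(n_A^{-i},n_B^{-i})$ equals $(n_A-1,n_B)$ when $\mu_i\in A$, and
$(n_A,n_B-1)$ when $\mu_i\in B$. Hence, reading $0/0$ as $0$,
\[
E_n\{\omega\,I(n_A=j+1,\ \mu_i\in A)\}
\le\frac{m+j}{8}\,E_n\Big\{\frac{I(n_A=j,\ \mu_i\in B)}{n_B}\Big\}.
\]
Now sum over the indices satisfying \eqref{eq:better}. At least $n_A-N$ of them
have $\mu_i\in A$, and at most $n_B$ have $\mu_i\in B$. So
\[
(j+1-N)\,v_{j+1}\le\frac{m+j}{8}\,\Pi_n(n_A=j,\ n_B\ge1)\le\frac{m+j}{4}\,v_j .
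\]

For $j\ge j_0=2N+\lceil m\rceil$ we have $m+j\le2(j-N)$, and thus
$v_{j+1}\le v_j/2$. Since $v_{j_0}\le1$ and $\omega\ge\beta$, it follows that
$\Pi_n(n_A>j_0+j)\le2^{-j}/\beta$ for all $j\ge0$. Consequently
\[
E_nn_A\le j_0+\sum_{j\ge0}\min(1,2^{-j}/\beta)\le2N+m+\log_2(1/\beta)+4 .
\]
Given $\mu_1,\ldots,\mu_n$, the measure $G$ is independent of $z$ and the data.
So \eqref{eq:dp} gives $E_nG(A)=\{mD(A)+E_nn_A\}/(m+n)$, and the lemma follows.
\qed

\subsection{Proof of Lemma \ref{lem:moment}}

The hypotheses allow us to choose $\kappa$ and $\gamma$ with
\[
s/r<\kappa<\gamma<1,\qquad\kappa(r+a_1)\le a_1' .
\]
For $t\ge1$, put $A=(t,\infty)$ and $B=[2t^\kappa,3t^\kappa]$. If $\mu\in A$,
$\nu\in B$ and $|w|\le t^\kappa$, then \eqref{eq:kernel} gives
\[
K_{z,\mu}(w)\le\|\psi\|_\infty^{1-\gamma}\,t^{-\gamma}\,E(V_z^{-\gamma}),\qquad
K_{z,\nu}(w)\ge(c_0/6)\,t^{-\kappa}\,\pr(1\le V_z\le2).
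\]
For fixed $b>-1$, the moment $E(V_z^b)=z^{-b}\Gamma(z+b)/\Gamma(z)$ is continuous
in $z\in[1,\infty)$ and tends to $1$ as $z\to\infty$, so it is bounded.
Similarly $\pr(1\le V_z\le2)$ is continuous, positive and tends to $1/2$, so it
is bounded away from zero. Since $\kappa<\gamma<1$, there is a constant
$t_0\ge1$ such that, for $t\ge t_0$, the sets $A$ and $B$ are disjoint and
\eqref{eq:better} holds whenever $|W_i|\le t^\kappa$.

The number of other indices is at most $nM_nt^{-\kappa r}$, where
$M_n=n^{-1}\sum_i|W_i|^r$. Condition \ref{c:tail} gives
$\log_2(1/\beta)\lesssim t^{\kappa a_1}$, after enlarging $t_0$ if necessary. Put
$T_n=n^{1/a_1'}$. For $t_0\le t\le T_n$ we have
$n\ge t^{a_1'}\ge t^{\kappa(r+a_1)}$, so Lemma \ref{lem:urn} yields, uniformly in
such $t$,
\begin{equation}\label{eq:moderate}
E_nG(t,\infty)\lesssim M_nt^{-\kappa r}+t^{\kappa a_1}/n\le(M_n+1)\,t^{-\kappa r}.
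\end{equation}

The remaining tail, $R_n=\int_{T_n}^\infty st^{s-1}G(t,\infty)\,dt$, has prior
mean at most
\[
\int_{T_n}^\infty\mu^s\,dD(\mu)\lesssim
e^{-n/2}\int_0^\infty\mu^s\exp(-\mu^{a_1'}/2)\,d\mu\lesssim e^{-n/2}.
\]
By Lemma \ref{lem:schwartz}, $E_nR_n\to0$ almost surely.

Finally, $\int|x|^sf(x)\,dx\le E(V_z^s)\int\mu^s\,dG(\mu)$, and $E(V_z^s)$ is
bounded in $z$. Splitting the integral at $t_0$ and $T_n$, and using
\eqref{eq:moderate} with $\kappa r>s$, we obtain
\[
E_n\int|x|^sf(x)\,dx\lesssim\int_0^\infty st^{s-1}E_nG(t,\infty)\,dt
\lesssim1+M_n+E_nR_n .
\]
By the strong law, $M_n\to P_0|W|^r<\infty$ almost surely. This completes the
proof. \qed

\end{document}
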